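# Order-Optimal Virtual Uniform Arrays for the Multidimensional Atomic Norm: Enlarge Every Axis but One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $d\ge2$ dimensions, gridless angle of arrival (AoA) estimation replaces the atomic norm by a semidefinite program (SDP) on a virtual uniform array that contains the physical one. We study how large this virtual array must be and which shape it should have. For every lattice array and all data, enlarging $d-1$ axes by a factor $\rho\ge6$, with the remaining axis unchanged, brings the SDP value within a factor $1+C_d\rho^{-4}$ of the atomic norm. For uniform arrays and hollow 3D boxes with at least five antennas per axis, this design is order-optimal: the smallest virtual uniform array with worst-case relative error $\epsilon$ has $\Theta(N_0\epsilon^{-(d-1)/4})$ elements, where $N_0$ counts the lattice points of the physical bounding box. On these uniform arrays, enlarging all axes equally costs a higher power of $1/\epsilon$. The proof rests on an explicit Gram matrix that depends linearly on a trigonometric polynomial and is positive semidefinite, up to a fourth-order error, whenever the polynomial is nonnegative.

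**Index Terms.** Multidimensional AoA, atomic norm, virtual array, multilevel Toeplitz matrix, sums of squares.

## I. Introduction

An antenna array observes a superposition of steering vectors, one per source, and AoA estimation asks for their frequencies. Gridless methods find them by minimizing an atomic norm. For linear lattice arrays, this norm is exactly the value of an SDP [2]. In two or more dimensions, the corresponding SDP is built on a multilevel Toeplitz matrix and is only a relaxation [3], [4]. It can be tightened by enlarging the matrix [5].

Sánchez-Fernández, Jamali, Llorca and Tulino [1] interpret the enlarged matrix as a *virtual uniform array* and draw attention to its shape. For rank minimization, they argue that one long axis suffices, whereas [4] requires every axis to be long. For the convex program, their guarantees assume a bound on the rank of the solution, and the benefit of enlargement is observed numerically.

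The cost of the convex program is governed by the number of virtual elements. We therefore ask which virtual uniform array reaches a prescribed accuracy with the fewest elements.

### A. Contributions

Accuracy is measured by the relative gap between the SDP value and the atomic norm, in the worst case over the data.

For arbitrary lattice arrays in $d\ge2$ dimensions:

- Enlarging all axes but one by $\rho\ge6$ gives a gap $O(\rho^{-4})$. The constant depends only on $d$. No assumption on rank, sparsity or source separation is made (Theorem 1).
- Under the same enlargement, the physical block of every positive semidefinite (PSD) multilevel Toeplitz matrix has a Vandermonde decomposition with real weights, whose negative part has relative mass $O(\rho^{-4})$.

For uniform arrays and hollow 3D boxes with at least five antennas per axis:

- The minimum size over all virtual uniform arrays with gap at most $\epsilon$ is $\Theta(N_0\epsilon^{-(d-1)/4})$ (Theorem 3).
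- One long axis is therefore order-optimal in 2D. In 3D, the gap stays bounded away from zero unless at least two axes grow (Theorem 2).

Arrays with only two layers behave differently: one long axis already makes their gap tend to zero (Proposition 1).

### B. Related work

By duality, the problem concerns sums of squares of trigonometric polynomials. Dritschel [6] and Geronimo and Lai [7] factor strictly positive polynomials by forming a Gram matrix that is linear in the polynomial and applying the matrix Fejér–Riesz theorem. We use that strategy. Their Fejér-type weights have a first-order error.

The positive kernel method [8], [9] gives second order, as shown on the torus by Bach and Rudi [10]. Applied in $d-1$ variables, it leads to a size of order $\epsilon^{-(d-1)/2}$.

Recent work on optimal degree bounds [11], [12] raises the degree in all variables together. In particular, Zhao and Gan [11, Thm. 10.9] obtain a uniform bound on the torus by integrating regularized cubic Taylor polynomials against a kernel. Our Lemma 2 is a dual statement about the same local model, which is also studied in [13]. We claim no novelty for a fourth-order rate under equal enlargement.

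No analysis of equal enlargement can reach the sizes obtained here. On uniform arrays with at least five antennas per axis, Theorem 2 shows that it needs at least order $\epsilon^{-1/3}$ elements in 2D and $\epsilon^{-3/4}$ in 3D. Our design needs $\epsilon^{-1/4}$ and $\epsilon^{-1/2}$.

The new ingredient is that fourth order is attained by a *linear* Gram matrix, which is what allows one axis to stay unchanged. This positivity estimate is in the spirit of the Fefferman–Phong inequality [14], but does not use it. The lower bounds use the standard device of rescaling the Motzkin and Choi–Lam polynomials [15], here with a different scale on each axis.

*Notation:* $C$ and $c$ are positive constants that depend only on the dimension and may change from line to line. The transpose is $\top$ and the conjugate transpose is $\dagger$. Products and quotients of vectors are entrywise, while $j\cdot\theta$ is the inner product. A trigonometric polynomial $f=\sum_\nu f_\nu e^{\mathrm i\nu\cdot\theta}$ has degree at most $\mathbf n$ if its frequencies satisfy $|\nu_i|\le n_i$. The Fourier transform is $\hat u(\xi)=\int u(t)e^{-\mathrm i\xi\cdot t}dt$.

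## II. Steering vectors and virtual arrays

### A. Physical arrays

For positive integers $\mathbf n=(n_1,\dots,n_d)$, let
$$\mathcal B_{\mathbf n}=\prod_i\{0,\dots,n_i\},\qquad N_0=|\mathcal B_{\mathbf n}|,\qquad \mathbf r(\theta)=(e^{\mathrm i j\cdot\theta})_{j\in\mathcal B_{\mathbf n}}.$$
As in [1], the frequency $\theta$ ranges over the whole torus $(\mathbb R/2\pi\mathbb Z)^d$. The noiseless measurement is $\mathbf y=\mathbf A\sum_k u_k\mathbf r(\theta_k)$, where the sensing matrix $\mathbf A\in\mathbb C^{N\times N_0}$ has full row rank.

A *lattice array* is a set $\mathcal I\subseteq\mathcal B_{\mathbf n}$, and its sensing matrix selects the entries in $\mathcal I$. It is *uniform* if $\mathcal I=\mathcal B_{\mathbf n}$. It is a *hollow box* if $d=3$ and $\mathcal I$ is the boundary of $\mathcal B_{\mathbf n}$. The *face* on a set of axes consists of the points of $\mathcal B_{\mathbf n}$ whose other coordinates vanish.

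### B. Virtual uniform arrays

A virtual uniform array is a box $\mathcal B_{\bar{\mathbf n}}\supseteq\mathcal B_{\mathbf n}$ with $\bar N$ elements. Its *enlargement factors* are $\rho_i=\bar n_i/n_i\ge1$, written $\rho_{(1)}\le\dots\le\rho_{(d)}$ when sorted. They satisfy
$$2^{-d}\prod_i\rho_i\le \bar N/N_0\le\prod_i\rho_i. \tag{1}$$
A matrix indexed by $\mathcal B_{\bar{\mathbf n}}$ is *multilevel Toeplitz* if it has the form $\mathbf T=[\tau_{j-l}]$. Its diagonal entry is $\tau_0=\operatorname{Tr}\mathbf T/\bar N$.

## III. Accuracy of the convex relaxation

### A. Problem statement and previous results

The atomic norm of the data is
$$\|\mathbf y\|_{\mathcal R}=\inf\Big\{\sum_k|u_k| :\ \mathbf y=\mathbf A\sum_k u_k\mathbf r(\theta_k)\Big\}.$$
Up to normalization, the trace minimization program of [1] is
$$V(\mathbf y)=\min_{t,\mathbf s,\mathbf T}\ \frac{t+\tau_0}{2}\quad\text{s.t.}\quad\begin{bmatrix}\mathbf T&\mathbf s\\ \mathbf s^\dagger&t\end{bmatrix}\succeq0,\qquad \mathbf A\,\mathbf s|_{\mathcal B_{\mathbf n}}=\mathbf y, \tag{P.1}$$
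where $\mathbf T$ is multilevel Toeplitz on $\mathcal B_{\bar{\mathbf n}}$. Every atomic decomposition gives a feasible point with $\tau_\nu=\sum_k|u_k|e^{\mathrm i\nu\cdot\theta_k}$ and $t=\tau_0$. Hence $V(\mathbf y)\le\|\mathbf y\|_{\mathcal R}$.

**Definition 1.** The *gap* of the virtual array is
$$\Gamma=\sup_{\mathbf y\ne0}\ \frac{\|\mathbf y\|_{\mathcal R}}{V(\mathbf y)}-1 .$$

**Definition 2.** $\Sigma_{\bar{\mathbf n}}$ is the cone of finite sums $\sum_k|q_k(\theta)|^2$ in which every $q_k$ has its frequencies in $\mathcal B_{\bar{\mathbf n}}$.

This cone is closed, since the trace of a Gram matrix equals the mean of the polynomial it represents.

We use the *matrix Fejér–Riesz theorem* [16]: if a matrix trigonometric polynomial $\mathbf H(x)$ in one variable has degree at most $n$ and is PSD for all $x$, then $\mathbf H=\mathbf B^\dagger\mathbf B$ with $\mathbf B(x)=\sum_{k=0}^n\mathbf B_ke^{\mathrm ikx}$.

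### B. Main results

For $m\ge1$, fix a smooth, real, even function $\eta$ supported in $[-1,1]^m$ such that $\sum_{j\in\mathbb Z^m}\eta(\xi-j)^4=1$. One is obtained by normalizing an even bump that is positive on $(-1,1)^m$. Put $\chi=\eta^4*\eta^4$.

**Lemma 1 (a linear Gram matrix).** Let $\mathbf n,\mathbf R$ be vectors of $m$ positive integers, and set
$$\beta=\max_i\frac{n_i}{R_i},\qquad w(\xi)=\frac{\chi(\xi/\mathbf R)}{R_1\cdots R_m},\qquad \mathcal J=\{j\in\mathbb Z^m:|j_i|\le2R_i+n_i\}.$$
For a real trigonometric polynomial $f$ of degree at most $\mathbf n$, define the Hermitian matrix
$$\mathbf G(f)_{jl}=f_{j-l}\Big[\,2w\Big(\frac{j+l}2\Big)-\frac{w(j)+w(l)}2\Big],\qquad j,l\in\mathcal J. \tag{2}$$
Then:

(a) $\sum_{j,l}\mathbf G(f)_{jl}\,e^{\mathrm i(j-l)\cdot\theta}=f(\theta)$.

(b) If $0\le f\le1$, then $\mathbf G(f)\succeq-C\beta^4(R_1\cdots R_m)^{-1}\mathbf I$.

*Proof:* See Appendix A. ∎

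**Theorem 1 (every axis but one).** Let $d\ge2$ and $\rho_{(2)}\ge6$. The smallest factor $\rho_{(1)}$ may equal $1$. There is a constant $C_d$ such that the following hold with $\epsilon_0=C_d\,\rho_{(2)}^{-4}$.

(i) If $f$ has degree at most $\mathbf n$ and $0\le f\le1$, then $f+\epsilon_0\in\Sigma_{\bar{\mathbf n}}$.

(ii) $\Gamma\le\epsilon_0$ for every sensing matrix $\mathbf A$.

(iii) If $\mathbf T$ is a PSD multilevel Toeplitz matrix on $\mathcal B_{\bar{\mathbf n}}$, of any rank, then its principal block on $\mathcal B_{\mathbf n}$ is a finite sum
$$\sum_kp_k\,\mathbf r(\theta_k)\mathbf r(\theta_k)^\dagger,\qquad p_k\in\mathbb R,\qquad\sum_{p_k<0}|p_k|\le\epsilon_0\tau_0. \tag{3}$$

*Proof:* See Appendix B. ∎

**Theorem 2 (lower bounds for every shape).** Consider a lattice array $\mathcal I$ and any virtual uniform array. The axes may be numbered in any order.

(a) Suppose $\mathcal I$ contains the face on axes $1,2$, with $n_1,n_2\ge4$ and $\rho_1\le\rho_2$. Then $\Gamma\ge c\,\rho_1^{-2}\rho_2^{-4}$.

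(b) Suppose $\mathcal I$ contains the face on axes $1,2,3$, at least two of $n_1,n_2,n_3$ are at least $2$, and $\rho_1\le\rho_2\le\rho_3$. Then $\Gamma\ge c\,(\rho_2\rho_3)^{-2}$.

*Proof:* See Appendix C. ∎

**Theorem 3 (the smallest virtual uniform array).** Let $d\ge2$ and $n_i\ge4$ for all $i$. Let the physical array be uniform or a hollow box. For $0<\epsilon\le1$, the smallest size $\bar N(\epsilon)$ of a virtual uniform array with $\Gamma\le\epsilon$ satisfies
$$c\,N_0\,\epsilon^{-(d-1)/4}\ \le\ \bar N(\epsilon)\ \le\ C\,N_0\,\epsilon^{-(d-1)/4}.$$
The upper bound is attained with any one chosen axis left unchanged, and it holds for all $\mathbf n$ and $\mathbf A$.

*Proof:* For the upper bound, enlarge the other axes by $\max\{6,\lceil(C_d/\epsilon)^{1/4}\rceil\}$ and apply Theorem 1 and (1).

For the lower bound, number the axes so that $\rho_1\le\dots\le\rho_d$, and put $\Pi=\prod_i\rho_i$. If $d\in\{2,3\}$, then $\rho_1^2\rho_2^4\le\Pi^{4/(d-1)}$ and Theorem 2(a) applies. If $d\ge4$, then $(\rho_2\rho_3)^2\le\Pi^{4/(d-1)}$ and Theorem 2(b) applies. In both cases $\epsilon\ge c\,\Pi^{-4/(d-1)}$, and (1) completes the proof. ∎

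**Remark 1.** No linear Gram matrix on a box of comparable size can improve the order $\beta^4$ in Lemma 1, even for $m=1$, where nonlinear factorization is exact. Otherwise the proof of Theorem 1 would contradict Theorem 2(a) with $\rho_1=1$.

### C. Frequency localization and noisy measurements

A *dual polynomial* of $\mathbf y$ is a function $q(\theta)=\mathbf b^\top\mathbf A\mathbf r(\theta)$ with $|q|\le1$ and $\mathbf b^\top\mathbf y=\|\mathbf y\|_{\mathcal R}$. One exists by norm duality. The frequencies of any decomposition attaining the atomic norm lie where $|q|=1$. The solution of (P.1) is concentrated where $|q|$ is close to $1$.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\mathbf T$ be optimal in (P.1) for $\mathbf y\ne0$. Every decomposition (3) and every dual polynomial $q$ satisfy
$$\sum_k|p_k|\big(1-|q(\theta_k)|^2\big)\le2\epsilon_0\tau_0 .$$

The regularized program of [1] obeys a similar bound.

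**Corollary 2.** Under the hypotheses of Theorem 1, let $\lambda>0$. Let $\mathbf z_V$ minimize $\frac12\|\mathbf y-\mathbf z\|_2^2+\lambda V(\mathbf z)$, and let $\mathbf z_{\mathcal R}$ minimize $\frac12\|\mathbf y-\mathbf z\|_2^2+\lambda\|\mathbf z\|_{\mathcal R}$. Then
$$\|\mathbf z_V-\mathbf z_{\mathcal R}\|_2^2\le\tfrac12\epsilon_0\|\mathbf y\|_2^2 .$$

Both corollaries are proved in Appendix B.

## IV. Application scenarios and design guidelines

The design rule of [1] makes one axis dominant. For the planar arrays of Theorem 3, enlarging a single axis is order-optimal for the convex program as well. For the 3D arrays of that theorem it fails: Theorem 2(a), applied to the two unchanged axes, gives $\Gamma\ge c$ however long the third axis is.

The 3D arrays recommended in [1] have only two layers. For such arrays one long axis does suffice, at a slower rate.

**Proposition 1.** Let $d=3$ and $n_1=1$. If $\rho_3\ge6$, then $\Gamma\le C\rho_3^{-2}$ for every $\mathbf A$, even when $\rho_1=\rho_2=1$. If moreover the array is uniform and $n_2,n_3\ge2$, then $\bar N(\epsilon)=\Theta(N_0\epsilon^{-1/2})$.

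*Proof:* See Appendix D. ∎

Table I collects the consequences of Theorems 1–3 and Proposition 1.

**Table I.** Size $\bar N/N_0$ needed for $\Gamma\le\epsilon$, as $\epsilon\to0$.

| Physical array | Last axis only | All axes equally | Best shape |
|---|---|---|---|
| Uniform 2D, $n_i\ge4$ | $\Theta(\epsilon^{-1/4})$ | $\Omega(\epsilon^{-1/3})$ | $\Theta(\epsilon^{-1/4})$ |
| Uniform 3D, $n_1=1$, $n_2,n_3\ge2$ | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-3/4})$ | $\Theta(\epsilon^{-1/2})$ |
| Uniform 3D, $n_i\ge4$ | unattainable | $\Theta(\epsilon^{-3/4})$ | $\Theta(\epsilon^{-1/2})$ |
| Hollow box, $n_i\ge4$ | unattainable | $O(\epsilon^{-3/4})$ | $\Theta(\epsilon^{-1/2})$ |

## V. Conclusions

For every lattice array, the multilevel Toeplitz relaxation converges at fourth order while one axis keeps its physical size. For uniform arrays and hollow boxes with at least five antennas per axis, no virtual uniform array achieves the same worst-case accuracy with a smaller order of elements.

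The constants have not been optimized. The lower bounds concern worst-case data, so particular scenes may be recovered exactly with smaller virtual arrays. They also concern boxes only, and we leave open whether sparse virtual arrays can do better.

## Appendix A: Proof of Lemma 1

We first prove an inequality for cubic polynomials, then an inequality on $\mathbb R^m$, and finally pass to the torus. For a polynomial $p$ on $\mathbb R^m$, write $\|p\|=\max_{|t|\le1}|p(t)|$.

**Lemma 2.** Let $\ell$ be a real linear functional on the real polynomials of degree at most $3$, and let $B\ge0$. Suppose that, for all affine $g$ and all $p$ of degree at most $2$,
$$\ell(g^2)\ge0,\qquad|\ell(gp)|\le B\,\ell(g^2)^{1/2}\,\|p\|. \tag{4}$$
Then $\ell(P)\ge-CB^2$ for every $P$ of degree at most $3$ with $P(t)\ge-|t|^4$ on $\mathbb R^m$.

*Proof:* If $B=0$ then $\ell=0$. Otherwise replace $\ell$ by $\ell/B^2$, so that $B=1$. Put $\mu=\ell(1)$. Taking $g=1$ gives $|\ell(p)|\le\sqrt\mu\,\|p\|$ for quadratic $p$. If $\mu=0$, then every $\ell(g^2)$ vanishes and $\ell=0$ by (4). So assume $\mu>0$.

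*Central moments.* Let $b=\ell(t)/\mu\in\mathbb R^m$ and $x=t-b$, so that $\ell(x_i)=0$. After a rotation, the PSD matrix $[\ell(x_ix_j)]$ equals $\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$ with $\sigma_1\ge\dots\ge\sigma_m\ge0$. From $\mu|b|^2+\sum_i\sigma_i^2=\ell(|t|^2)\le\sqrt\mu$ we get
$$\mu|b|^4\le1,\qquad\sigma_i^4\le\mu,\qquad|b|\sigma_i\le1. \tag{5}$$
Since $x_jx_k=t_jt_k-b_jx_k-b_kx_j-b_jb_k$, (4) and (5) give
$$|\ell(x_ix_jx_k)|\le\sigma_i+2|b|\sigma_i^2\le3\sigma_i. \tag{6}$$

Define $Q(x)=P(b+x)+8|b|^4=\sum_\alpha Q_\alpha x^\alpha$. Then $Q(x)\ge-8|x|^4$, and $\ell(P)\ge\ell(Q)-8$ by (5). Let $a_0=Q(0)\ge0$, and let $a_j$ be the coefficient of $x_j^2$. We have
$$\ell(Q)=\mu a_0+\sum_j\sigma_j^2a_j+\sum_{|\alpha|=3}Q_\alpha\,\ell(x^\alpha). \tag{7}$$

*Terms of degree at most two.* Averaging $Q$ at the points $\pm R$ on axis $j$ gives $a_0+R^2a_j+8R^4\ge0$. Take $R^2=2m\sigma_j^2/\mu$ and multiply by $\mu/(2m)$. Using (5),
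$$E_j:=\frac{\mu a_0}m+\sigma_j^2a_j+16m\ \ge\ \frac{\mu a_0}{2m}\ \ge 0.$$
Also $E_j\ge\sigma_j^2a_j^+$, where $a_j^+=\max(a_j,0)$. Thus $E=\sum_jE_j$ satisfies
$$\mu a_0\le2E,\qquad\sum_j\sigma_j^2a_j^+\le E,\qquad\mu a_0+\sum_j\sigma_j^2a_j=E-16m^2. \tag{8}$$

*Cubic terms.* Fix $K\ge1$ and $|\alpha|=3$. Let $i$ be the largest index occurring in $x^\alpha$. If $\sigma_i=0$, then $\ell(x^\alpha)=0$ by (6).

Otherwise put $R=K/\sigma_i$. The polynomial $Q(Rz)+8R^4|z|^4$, restricted to the first $i$ coordinates, is nonnegative and has degree $4$. By equivalence of norms, its coefficients are bounded by $C$ times its mean over $[-1,1]^i$. Therefore
$$R^3|Q_\alpha|\le C\Big(a_0+R^2\sum_{j\le i}a_j^++R^4\Big).$$
Multiply by $\sigma_i^4/K^3$. Using $\sigma_i\le\sigma_j$ for $j\le i$, together with (5) and (8),
$$\sigma_i|Q_\alpha|\le C\Big(\frac{\mu a_0}{K^3}+\frac1K\sum_{j\le i}\sigma_j^2a_j^++K\Big)\le C\Big(\frac EK+K\Big).$$

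By (6), the last sum in (7) has absolute value at most $C_1(E/K+K)$, where $C_1\ge1$ depends only on $m$. Choose $K=C_1$. Then (7) and (8) give $\ell(Q)\ge-16m^2-C_1^2$. ∎

For a function $F$ on $\mathbb R^m$, put
$$\widetilde F(t,s)=2F\Big(\frac{t+s}2\Big)-\frac{F(t)+F(s)}2 .$$
Define the real, even Schwartz functions
$$k(t)=\int\eta(\xi)^4e^{\mathrm i\xi\cdot t}d\xi,\qquad\phi(t)=(2\pi)^{-m/2}\int\eta(\xi)^2e^{\mathrm i\xi\cdot t}d\xi .$$
They satisfy
$$k(t)^2=\int\chi(\xi)e^{\mathrm i\xi\cdot t}d\xi,\qquad k(t-s)=\int\phi(t-a)\phi(s-a)\,da. \tag{9}$$

**Lemma 3.** Let $F\ge0$ be bounded and smooth, with $|\partial^\alpha F|\le1$ for $|\alpha|=4$. For every Schwartz function $\psi$,
$$\mathcal Q(F,\psi):=\iint k(t-s)^2\,\widetilde F(t,s)\,\overline{\psi(t)}\,\psi(s)\,dt\,ds\ \ge\ -C\|\psi\|_2^2 .$$

*Proof:* For a Schwartz function $u$ and a real continuous function $P$ of polynomial growth, set
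$$\ell_u(P)=\iint k(t-s)\,\widetilde P(t,s)\,\overline{u(t)}\,u(s)\,dt\,ds .$$
This number is real, because the kernel is real and symmetric.

*The functional $\ell_u$ satisfies (4).* For affine $g$, we have $\widetilde{g^2}(t,s)=g(t)g(s)$. Hence
$$\ell_u(g^2)=\int\eta^4\,|\widehat{gu}|^2\,d\xi\ge0 .$$
For $p$ of degree at most $2$,
$$\widetilde{gp}(t,s)=g(t)\Big[p\Big(\frac{t+s}2\Big)-\frac{p(t)}2\Big]+g(s)\Big[p\Big(\frac{t+s}2\Big)-\frac{p(s)}2\Big].$$
Write the first bracket as $\sum c_{\alpha\gamma}t^\alpha s^\gamma$, where $|\alpha|+|\gamma|\le2$ and $|c_{\alpha\gamma}|\le C\|p\|$. The two summands give complex conjugate integrals, so
$$\ell_u(gp)=2\operatorname{Re}\sum c_{\alpha\gamma}\int\eta^4\ \overline{(\mathrm i\partial)^\alpha\widehat{gu}}\ \ \widehat{t^\gamma u}\ d\xi .$$
Integrate by parts to move $\partial^\alpha$ off $\widehat{gu}$. Every derivative of $\eta^4$ of order at most $2$ is bounded by $C\eta^2$. The Cauchy–Schwarz inequality and Plancherel's theorem then give
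$$|\ell_u(gp)|\le C\,\|p\|\ \|\eta^2\widehat{gu}\|_2\ \|(1+|t|^2)u\|_2 .$$
This is (4) with $B=C\|(1+|t|^2)u\|_2$.

*Localization.* Let $u_a(t)=\phi(t)\psi(t+a)$. Applying the second identity in (9) to one factor $k$ yields
$$\mathcal Q(F,\psi)=\int\ell_{u_a}\big(F(a+\cdot)\big)\,da .$$
Write $F(a+t)=P_a(t)+S_a(t)$, where $P_a$ is the cubic Taylor polynomial and $|S_a(t)|\le C|t|^4$. Since $F\ge0$, we have $P_a(t)\ge-C|t|^4$. Lemma 2 gives
$$\ell_{u_a}(P_a)\ge-C\|(1+|t|^2)u_a\|_2^2 .$$
Since $k$ is bounded and $|\widetilde{S_a}(t,s)|\le C(1+|t|^4)(1+|s|^4)$,
$$|\ell_{u_a}(S_a)|\le C\|(1+|t|^4)u_a\|_1^2 .$$
The integral over $a$ of each of these squared norms is at most $C\|\psi\|_2^2$. This follows from Fubini's theorem for the first and from Young's convolution inequality for the second. ∎

*Proof of Lemma 1(a):* The function $\chi$ is supported in $[-2,2]^m$, and its integer translates sum to $1$. Splitting $\mathbb Z^m$ into residue classes modulo $\mathbf R$ gives $\sum_{l\in\mathbb Z^m}w(\xi+l)=1$ for every $\xi$.

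If the right side of (2) is nonzero for some $j,l\in\mathbb Z^m$, then both $j$ and $l$ lie in $\mathcal J$. The entries with $j-l=\nu$ therefore sum to $f_\nu(2-\frac12-\frac12)=f_\nu$. ∎

*Proof of Lemma 1(b):* Let $F(t)=f(t/\mathbf R)$. Bernstein's inequality gives $|\partial^\alpha F|\le\beta^4$ for $|\alpha|=4$. By Lemma 3,
$$\mathcal Q(F,\psi)\ge-C\beta^4\|\psi\|_2^2. \tag{10}$$
By the first identity in (9), with $\nu'=\nu/\mathbf R$,
$$\mathcal Q(F,\psi)=\sum_\nu f_\nu\int\Big[2\chi\Big(\xi+\frac{\nu'}2\Big)-\frac{\chi(\xi)+\chi(\xi+\nu')}2\Big]\,\overline{\hat\psi(\xi+\nu')}\,\hat\psi(\xi)\,d\xi .$$
Given $\mathbf v\in\mathbb C^{\mathcal J}$, take $\hat\psi(\xi)=\sum_lv_l\,\zeta_h(\xi-l/\mathbf R)$, where $\zeta_h$ is smooth, is supported in $|\xi|\le h$, and has unit $L^2$ norm.

For small $h$ the translates have disjoint supports, so $\|\psi\|_2^2=(2\pi)^{-m}\|\mathbf v\|_2^2$. As $h\to0$,
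$$\mathcal Q(F,\psi)\to R_1\cdots R_m\ \mathbf v^\dagger\mathbf G(f)\mathbf v .$$
Inequality (10) now gives the claim. ∎

## Appendix B: Proofs of Theorem 1 and its corollaries

*Part (i).* Write $\rho=\rho_{(2)}$, and number the axes so that $\rho_i\ge\rho$ for $i\ge2$. For these axes put $R_i=n_i\lfloor(\rho-2)/4\rfloor$. Since $\rho\ge6$,
$$R_i\ge n_i,\qquad4R_i+2n_i\le\bar n_i,\qquad\beta\le10/\rho .$$
Apply Lemma 1 in the variables $\theta'=(\theta_2,\dots,\theta_d)$, for each fixed $\theta_1$. The matrix
$$\mathbf H(\theta_1)=\mathbf G\big(f(\theta_1,\cdot)\big)+C\beta^4(R_2\cdots R_d)^{-1}\mathbf I$$
is PSD for every $\theta_1$. Because $\mathbf G$ is linear, $\mathbf H$ is a trigonometric polynomial of degree at most $n_1$. The matrix Fejér–Riesz theorem gives $\mathbf H=\mathbf B^\dagger\mathbf B$, where $\mathbf B$ has frequencies in $\{0,\dots,n_1\}$.

Let $\mathbf v(\theta')=(e^{-\mathrm il\cdot\theta'})_{l\in\mathcal J}$. By Lemma 1(a),
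$$\|\mathbf B(\theta_1)\mathbf v(\theta')\|_2^2=f(\theta)+C\beta^4\frac{|\mathcal J|}{R_2\cdots R_d}.$$
After multiplication by a common exponential, the entries of $\mathbf B\mathbf v$ have frequencies in $\mathcal B_{\bar{\mathbf n}}$. Since $|\mathcal J|\le7^{d-1}R_2\cdots R_d$, the added constant is at most $C_d\rho^{-4}$. Nonnegative constants belong to $\Sigma_{\bar{\mathbf n}}$, so (i) follows.

*Part (ii).* To a multilevel Toeplitz matrix $\mathbf T$, associate the linear functional defined by $L(e^{\mathrm i\nu\cdot\theta})=\tau_\nu$. If $q$ has coefficient vector $\mathbf q$ on $\mathcal B_{\bar{\mathbf n}}$, then $L(|q|^2)=\mathbf q^\top\mathbf T\bar{\mathbf q}$. Thus $\mathbf T\succeq0$ exactly when $L\ge0$ on $\Sigma_{\bar{\mathbf n}}$. In that case, (i) gives
$$L(f)\ge-\epsilon_0\tau_0\qquad\text{whenever }\deg f\le\mathbf n\text{ and }0\le f\le1. \tag{11}$$

Let $(t,\mathbf s,\mathbf T)$ be feasible in (P.1), and let $q$ be a dual polynomial of $\mathbf y$. The PSD constraint implies
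$$\|\mathbf y\|_{\mathcal R}^2=|\mathbf q^\top\mathbf s|^2\le t\,L(|q|^2). \tag{12}$$
Applying (11) to $1-|q|^2$ gives $L(|q|^2)\le(1+\epsilon_0)\tau_0$. Hence
$$\|\mathbf y\|_{\mathcal R}\le\sqrt{(1+\epsilon_0)\,t\,\tau_0}\le(1+\epsilon_0)\frac{t+\tau_0}2 .$$

*Part (iii).* Let $g$ be real, of degree at most $\mathbf n$, with $|g|\le1$. Applying (11) to $(1\pm g)/2$ gives $|L(g)|\le(1+2\epsilon_0)\tau_0$.

On this finite-dimensional space, the dual unit ball of the supremum norm is the convex hull of the signed point evaluations. So $L(g)=\sum_kp_kg(\theta_k)$ for a finite real combination with $\sum_k|p_k|\le(1+2\epsilon_0)\tau_0$. Taking $g=1$ gives $\sum_kp_k=\tau_0$, and (3) follows. ∎

*Proof of Corollary 1:* The scaling $(t,\mathbf T)\mapsto(t/a,a\mathbf T)$ with $a>0$ preserves feasibility. An optimal point therefore has $t=\tau_0=V(\mathbf y)\le\|\mathbf y\|_{\mathcal R}$. By (12), the function $f=1-|q|^2$ satisfies $L(f)\le0$. Consequently
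$$\sum_{p_k>0}p_kf(\theta_k)\le\sum_{p_k<0}|p_k|f(\theta_k)\le\epsilon_0\tau_0 .$$
Adding the two sums gives the claim. ∎

*Proof of Corollary 2:* Both objectives are $1$-strongly convex. Adding their optimality inequalities gives
$$\|\mathbf z_V-\mathbf z_{\mathcal R}\|_2^2\le\lambda\big(\|\mathbf z_V\|_{\mathcal R}-V(\mathbf z_V)\big)-\lambda\big(\|\mathbf z_{\mathcal R}\|_{\mathcal R}-V(\mathbf z_{\mathcal R})\big)\le\epsilon_0\lambda V(\mathbf z_V).$$
Comparison with $\mathbf z=0$ gives $\lambda V(\mathbf z_V)\le\frac12\|\mathbf y\|_2^2$. ∎

## Appendix C: Proof of Theorem 2

The Motzkin and Choi–Lam polynomials
$$1+t_1^4t_2^2+t_1^2t_2^4-3t_1^2t_2^2,\qquad1+t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2-4t_1t_2t_3$$
are nonnegative and are not sums of squares of real polynomials [15].

For (a), let $p$ be the first polynomial and put $(m,\kappa)=(2,2)$. For (b), let $p$ be the second and put $(m,\kappa)=(3,1)$. In both cases $p=\sum_\alpha p_\alpha t^\alpha$ has degree at most $2\kappa$ in each of its $m$ variables.

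For $\lambda\in(0,1)^m$, define
$$f_\lambda(\theta)=\sum_\alpha p_\alpha\prod_{i=1}^m\Big(\frac{\sin(\theta_i/2)}{\lambda_i}\Big)^{\alpha_i}\cos^{2\kappa-\alpha_i}(\theta_i/2).$$
This is a trigonometric polynomial of degree at most $\kappa$ in each variable. On a dense set it equals $p(\tan(\theta/2)/\lambda)\prod_i\cos^{2\kappa}(\theta_i/2)$. Therefore
$$0\le f_\lambda\le M:=\sum_\alpha|p_\alpha|\lambda^{-\alpha}.$$

**Lemma 4.** There is $\delta\in(0,1)$, depending only on $p$, such that for all integers $r_i\ge\kappa$, the choice $\lambda_i=\delta/r_i$ gives $f_\lambda+\delta\notin\Sigma_{(r_1,\dots,r_m)}$.

*Proof:* Suppose not. Then along a sequence $\delta\to0$ we have $f_\lambda+\delta=\|\mathbf q(\theta)\|_2^2$, where the frequencies of the vector polynomial $\mathbf q$ lie in $\prod_i[0,r_i]$.

Put $\mathbf g(t)=\mathbf q(2\lambda t)$ and $D=\frac12\deg p$. The frequencies of $\mathbf g$ lie in $[0,2\delta]^m$. Since $|\sin x|\le|x|$, we have $\|\mathbf g(t)\|_2\le C(1+|t|)^D$ on $\mathbb R^m$. Moreover, $\|\mathbf g\|_2^2\to p$ uniformly on the unit ball.

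Choose a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[0,2]^m$. Then $\mathbf g=\mathbf g*\delta^m\zeta(\delta\,\cdot)$. For $|\alpha|=D+1$ and $|t|\le1$,
$$\|\partial^\alpha\mathbf g(t)\|_2\le C\delta^{D+1}\int(2+|s|/\delta)^D\,|\partial^\alpha\zeta(s)|\,ds\le C\delta .$$
So the degree-$D$ Taylor polynomial $\mathbf g_D$ of $\mathbf g$ at $0$ also satisfies $\|\mathbf g_D\|_2^2\to p$ uniformly on the unit ball.

Each $\|\mathbf g_D\|_2^2$ is a sum of squares of real polynomials of degree at most $D$. Such sums form a closed cone, so $p$ is a sum of squares. This is a contradiction. ∎

*A separating functional.* Take $r_i=\lceil4\kappa\rho_i\rceil\le9\rho_i$ for $i\le m$, and let $f=f_\lambda$ be as in Lemma 4. Inspecting the monomials of $p$ gives
$$M\le C\rho_1^2\rho_2^4\ \text{ in case (a)},\qquad M\le C\rho_2^2\rho_3^2\ \text{ in case (b)}. \tag{13}$$
By separation, there is a real linear functional $L$ that is nonnegative on $\Sigma_{(r_1,\dots,r_m)}$ and has $L(f+\delta)<0$. Extend it complex-linearly. Its Toeplitz matrix is PSD and nonzero, so we may normalize $L(1)=1$. Then
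$$L(1-f/M)>1+\delta/M. \tag{14}$$

*A Toeplitz matrix on the virtual array.* For $i\le m$, put $h_i=\max\{1,\lfloor n_i/(2\kappa)\rfloor\}$. Then $h_i\ge n_i/(4\kappa)$, so $\bar n_i/h_i\le r_i$. For $\nu\in\mathbb Z^m$, write $h\nu=(h_1\nu_1,\dots,h_m\nu_m,0,\dots,0)\in\mathbb Z^d$.

Define $\mathbf T$ on $\mathcal B_{\bar{\mathbf n}}$ by $\tau_{h\nu}=L(e^{\mathrm i\nu\cdot\theta})$, with $\tau=0$ off the lattice $h\mathbb Z^m$. This matrix is block diagonal over the cosets of that lattice. Each block is a principal submatrix of the Toeplitz matrix of $L$. Hence $\mathbf T\succeq0$ and $\tau_0=1$.

*A test polynomial.* If $n_i\ge2\kappa$ for all $i\le m$, put $g=1-f/M$ and $j^\circ=h(\kappa,\dots,\kappa)$.

Otherwise we are in case (b), with $n_i=1$ for exactly one $i\le3$. Write $f=F_0+\operatorname{Re}(e^{\mathrm i\theta_i}F_1)$, where $F_0,F_1$ do not depend on $\theta_i$. Then $|F_1|\le F_0\le M$. Put $g=1-(F_0+e^{\mathrm i\theta_i}F_1)/M$, and change the $i$th coordinate of $j^\circ$ to $0$.

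In both situations $|g|\le1$ and $\operatorname{Re}g=1-f/M$. Moreover, $j^\circ+h\nu$ lies in the face on the first $m$ axes, and hence in $\mathcal I$, whenever $g_\nu\ne0$.

*The data.* Let $\mathbf s$ be column $j^\circ$ of $\mathbf T$, and let $\mathbf y=\mathbf s|_{\mathcal I}$. The point $(1,\mathbf s,\mathbf T)$ is feasible, because its block matrix is $\mathbf T$ with one row and column repeated. So $V(\mathbf y)\le1$.

Each atom satisfies $\big|\sum_\nu g_\nu e^{\mathrm i(j^\circ+h\nu)\cdot\theta}\big|\le1$. Therefore, by (14),
$$\|\mathbf y\|_{\mathcal R}\ge\Big|\sum_\nu g_\nu\,y_{j^\circ+h\nu}\Big|=|L(g)|\ge L(1-f/M)>1+\delta/M .$$
Thus $\Gamma\ge\delta/M$, and (13) proves both claims. ∎

## Appendix D: Proof of Proposition 1

We apply the kernel method of [8]–[10] along the third axis only.

First consider a nonnegative polynomial in $(\theta_1,\theta_2)$ of degree at most $(1,n_2)$. It has the form $F_0(\theta_2)+\operatorname{Re}(e^{\mathrm i\theta_1}F_1(\theta_2))$ with $F_0\ge|F_1|$. It equals $\mathbf v^\dagger\mathbf H\mathbf v$, where
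$$\mathbf v=\begin{bmatrix}1\\e^{\mathrm i\theta_1}\end{bmatrix},\qquad\mathbf H=\frac12\begin{bmatrix}F_0&F_1\\ \overline{F_1}&F_0\end{bmatrix}\succeq0 .$$
By the matrix Fejér–Riesz theorem, it belongs to $\Sigma_{(1,n_2)}$.

Let $W$ be the Fejér–Korovkin kernel of degree $\bar n_3$. It is even and nonnegative, has mean one, and has first Fourier coefficient $\cos(\pi/(\bar n_3+2))$. Since $z^2\le\frac{\pi^2}2(1-\cos z)$ on $[-\pi,\pi]$, its second moment is at most $\pi^4/(4\bar n_3^2)$. On real polynomials of degree at most $\mathbf n$, define
$$\mathcal Kf(\theta)=\frac1{2\pi}\int_{-\pi}^\pi f(\theta_1,\theta_2,z)\,W(\theta_3-z)\,dz .$$
If $f\ge0$, the integrand lies in $\Sigma_{\bar{\mathbf n}}$ for every $z$, so $\mathcal Kf\in\Sigma_{\bar{\mathbf n}}$.

Taylor's formula and Bernstein's inequality give
$$\|\mathcal Kf-f\|_\infty\le\gamma\|f\|_\infty,\qquad\gamma=13\rho_3^{-2}<\tfrac12 .$$
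Hence $\mathcal K$ is invertible, and $\|\mathcal K^{-1}f-f\|_\infty\le2\gamma$ when $0\le f\le1$. It follows that
$$f+2\gamma=\mathcal K(\mathcal K^{-1}f+2\gamma)\in\Sigma_{\bar{\mathbf n}}.$$
The proof of Theorem 1(ii) now gives $\Gamma\le2\gamma$, and so $\bar N(\epsilon)\le CN_0\epsilon^{-1/2}$ for $0<\epsilon\le1$.

For a uniform array with $n_2,n_3\ge2$, Theorem 2(b) gives $\Gamma\ge c(\rho_1\rho_2\rho_3)^{-2}$ for every shape. With (1), this is the matching lower bound. ∎
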